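# A short proof of the quasi-equivalence between least squares regularized with the $\ell_0$-norm and constrained by $k$-sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an $M\times N$ matrix $A$ and a data vector $d$, one can promote sparsity in the least-squares fit of $d$ by a penalty $\beta\|u\|_0$ or by a constraint $\|u\|_0\le k$. Nikolova proved that the two families of problems are quasi-equivalent exactly when the successive drops of the constrained optimal value decrease strictly. We give a short, self-contained proof. The bound $k$ is treated as a second unknown, and a single function of $(u,k)$ is minimized in the two possible orders. The same argument describes the optimal sets at the critical parameters and when quasi-equivalence fails.

**Keywords:** $\ell_0$-regularization; $k$-sparsity constraint; global minimizers; critical parameters; partial minimization.

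## 1 Introduction

Let $A\in\mathbb R^{M\times N}$ and $d\in\mathbb R^M$, and let $\|u\|_0$ be the number of nonzero entries of $u\in\mathbb R^N$. We compare two models of sparse approximation:

- the regularized problem, with a parameter $\beta>0$,
$$(\mathcal R_\beta)\qquad \min_{u\in\mathbb R^N}\mathcal F_\beta(u),\qquad \mathcal F_\beta(u):=\|Au-d\|^2+\beta\|u\|_0; \tag{1.1}$$
- the constrained problem, with an integer $k\ge0$,
$$(\mathcal C_k)\qquad \min_{u\in\mathbb R^N}\|Au-d\|^2\quad\text{subject to}\quad\|u\|_0\le k. \tag{1.2}$$

The main theorem of Nikolova [7, Theorem 6] determines when every relevant level $k$ has its own interval of parameters $\beta$ on which the two optimal sets coincide. This property is called *quasi-equivalence*. Our aim is to prove that theorem with as little preparation as possible.

### 1.1 Related work

**The original proof.** The argument in [7] first studies the supports of the solutions of $(\mathcal C_k)$. It then imports from [6] the description of the strict local minimizers of $\mathcal F_\beta$, together with the existence and strictness of its global minimizers. These minimizers are sorted by sparsity and compared case by case. The journal version [8] extends the description to arbitrary sequences of optimal values.

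**Envelopes and Pareto levels.** A regularized solution solves the constrained problem at its own sparsity level, by a general principle of Everett [3]. Soussen, Idier, Duan and Brie [10, Theorems 1 and 2] attach an affine function of $\beta$ to each support and study the lower envelope. They show that the optimal supports are constant between breakpoints and agree there with those of some $(\mathcal C_k)$.

The result closest to our main lemma is due to Zhang and Li [11, Theorem 2.7]. They construct levels of sparsity and error recursively, partition $\mathbb R^N$ accordingly, and solve the regularized problem on each piece. Its optimal set is then a union of the solution sets of the pieces. To deduce the theorem of [7] by this route, one must also identify those sets with the optimal sets of the problems $(\mathcal C_k)$.

**Model selection.** Choosing $k$ by minimizing the best error of size $k$ plus $\beta k$ is standard practice. The resulting breakpoints are computed in [5, 1, 4].

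### 1.2 Goals and contributions

The statements below are essentially those of [7, 8], and the reduction to a scalar sequence is known. Our contribution is a more direct proof.

- We minimize over all pairs $(u,k)$ with $\|u\|_0\le k$. Keeping the inequality makes the optimal sets of $(\mathcal C_k)$ appear directly. Local minimizers, envelopes, recursively defined levels and partitions of $\mathbb R^N$ are not needed.
- This one step gives the existence of the regularized solutions, their sparsity, and both inclusions between the optimal sets. The theorem then follows from the sign of a first difference.
- The geometry of least squares, apart from attainment of the constrained minima, is confined to one short lemma. We use it for converse statements that are sharper than [7, Theorem 6] requires.

No result from the cited works is assumed.

### 1.3 Outline

Section 2 contains two lemmas. Section 3 proves the main theorem and then treats partial quasi-equivalence. Section 4 gives an exact example.

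### 1.4 Notation and hypothesis

We write $\|\cdot\|$ for the Euclidean norm, $a_i$ for the $i$th column of $A$, and $\mathbb I_n^0:=\{0,\dots,n\}$. The sets of global minimizers of $(\mathcal R_\beta)$ and $(\mathcal C_k)$ are $\widehat F_\beta$ and $\widehat C_k$. The optimal value of $(\mathcal C_k)$ is $\theta_k$, denoted by $\theta_d(k)$ in [7]. The assumptions of [7] are in force throughout.

**H1.** *$\operatorname{rank}(A)=M<N$ and $d\neq0$.*

## 2 Preliminary results

### 2.1 On the constrained problems

The set $\{Au:\|u\|_0\le k\}$ is a finite union of subspaces, so it contains a point nearest to $d$. Hence $\widehat C_k\ne\varnothing$ for all $k\ge0$. The sequence $(\theta_k)$ is nonincreasing, with $\theta_0>0$ and $\theta_M=0$ by H1. Set
$$L:=\min\{k:\theta_k=0\}\in\{1,\dots,M\}. \tag{2.1}$$

The next lemma condenses the arguments of [7, Lemmas 3–5].

**Lemma 1.** *If $k\in\mathbb I_L^0$ and $u\in\widehat C_k$, then $\|u\|_0=k$, and the columns of $A$ indexed by the support of $u$ are linearly independent.*

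**Proof.** Let $n<L$ and $v\in\widehat C_n$. The residual $r:=d-Av$ is nonzero, so $\langle a_i,r\rangle\ne0$ for some $i$ by H1. Adding $\langle a_i,r\rangle/\|a_i\|^2$ to the $i$th entry of $v$ gives
$$\theta_{n+1}\le\theta_n-\langle a_i,r\rangle^2/\|a_i\|^2<\theta_n.$$
Thus $\theta_0>\dots>\theta_L$.

Let $\rho\le\|u\|_0\le k$ be the rank of the columns indexed by the support of $u$. Since $Au$ is a combination of $\rho$ of them, $\theta_\rho\le\theta_k$. This forces $\rho=k$. $\square$

### 2.2 Joint minimization in $u$ and $k$

For $\beta>0$ and integers $k\ge0$, put
$$g_\beta(k):=\theta_k+\beta k,\qquad K_\beta:=\operatorname*{arg\,min}_{k\ge0}\,g_\beta(k). \tag{2.2}$$
Since $g_\beta(k)\to\infty$ as $k\to\infty$, the set $K_\beta$ is nonempty. The following proof is an instance of the classical interchange of two minimizations (see, e.g., [9, Chapter 1]).

**Lemma 2.** *For every $\beta>0$,*
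$$\boxed{\ \widehat F_\beta=\bigcup_{k\in K_\beta}\widehat C_k\qquad\text{and}\qquad K_\beta=\{\|u\|_0:u\in\widehat F_\beta\}.\ } \tag{2.3}$$
*The union is disjoint.*

**Proof.** Minimize $\|Au-d\|^2+\beta k$ over the pairs $(u,k)\in\mathbb R^N\times\mathbb Z$ with $\|u\|_0\le k$. For fixed $u$, the unique best $k$ is $\|u\|_0$, and the value is $\mathcal F_\beta(u)$. For fixed $k$, the best vectors $u$ are those of $\widehat C_k$, and the value is $g_\beta(k)$. Therefore
$$\big[u\in\widehat F_\beta\text{ and }k=\|u\|_0\big]\iff(u,k)\text{ is optimal}\iff\big[k\in K_\beta\text{ and }u\in\widehat C_k\big].$$
Projecting the set of optimal pairs onto its two coordinates gives (2.3). The union is disjoint because $u$ determines $k$ in an optimal pair. $\square$

## 3 Equality of the optimal sets of $(\mathcal C_k)$ and $(\mathcal R_\beta)$

### 3.1 Critical parameters

As in [7], set $\beta_k:=\theta_k-\theta_{k+1}\ge0$ for $k\ge0$, and $\beta_{-1}:=+\infty$. Then
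$$\boxed{\ g_\beta(j+1)-g_\beta(j)=\beta-\beta_j\qquad\forall j\ge0.\ } \tag{3.1}$$
Since $\beta_j=0$ for $j\ge L$, we have $K_\beta\subseteq\mathbb I_L^0$. By Lemma 2, $\mathcal F_\beta$ has global minimizers, each of which has at most $L$ nonzero entries and belongs to $\widehat C_0\cup\dots\cup\widehat C_L$. This includes [7, Theorem 3].

### 3.2 The criterion for quasi-equivalence

**Theorem 1** (cf. [7, Theorem 6 and Proposition 2]). *The following statements are equivalent:*

*(a) $\beta_0>\beta_1>\dots>\beta_L$.*

*(b) For every $k\in\mathbb I_L^0$, the interval $(\beta_k,\beta_{k-1})$ is nonempty and equals $\{\beta>0:\widehat F_\beta=\widehat C_k\}$.*

*(c) For every $k\in\mathbb I_L^0$, there is some $\beta>0$ with $\widehat F_\beta=\widehat C_k$.*

*When they hold, $\widehat F_{\beta_k}$ is the disjoint union of $\widehat C_k$ and $\widehat C_{k+1}$ for every $k\in\mathbb I_{L-1}^0$.*

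**Proof.** Let $k\in\mathbb I_L^0$. If $\widehat F_\beta=\widehat C_k$, then $K_\beta=\{k\}$ by Lemma 1 and the second formula in (2.3). Comparing $k$ with its neighbours in (3.1) shows that
$$\widehat F_\beta=\widehat C_k\quad\Longrightarrow\quad\beta_k<\beta<\beta_{k-1}. \tag{3.2}$$
Hence (c) implies (a). Clearly (b) implies (c).

Assume (a). The interval $(\beta_k,\beta_{k-1})$ is then nonempty. For $\beta$ in it, the increment (3.1) is negative when $j<k$ and positive when $j\ge k$. So $K_\beta=\{k\}$, and $\widehat F_\beta=\widehat C_k$ by Lemma 2. Together with (3.2), this proves (b).

Finally, under (a), let $\beta=\beta_k>0$ with $k<L$. The signs of the increments are the same as above, except that the one at $j=k$ vanishes. So $K_\beta=\{k,k+1\}$, and Lemma 2 gives the last claim. $\square$

**Remark 1.** In [7, Theorem 6], the property shown to be equivalent to (a) is written as
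$$u\in\widehat C_k\iff u\in\widehat F_\beta\ \text{ for }\beta\in(\beta_k,\beta_{k-1}),\qquad k\in\mathbb I_L^0. \tag{3.3}$$
Whether "for" means "for all" or "for some", (3.3) follows from (b). Conversely, (3.3) implies (a). Indeed, an empty interval would give $\widehat C_k=\mathbb R^N$ in the first reading and $\widehat C_k=\varnothing$ in the second. Both are impossible, since $k<N$ and $(\mathcal C_k)$ has a solution.

The equivalence of (a) and (3.3) thus rests on Lemma 2 and (3.1) alone. Lemma 1 serves only for (3.2), which shows that no other choice of parameters can restore the equivalence when (a) fails.

### 3.3 Partial quasi-equivalence

For $0\le k<m\le L$, let $\bar\beta_{k,m}:=(\theta_k-\theta_m)/(m-k)$, so that
$$g_\beta(m)-g_\beta(k)=(m-k)(\beta-\bar\beta_{k,m}). \tag{3.4}$$
We use the thresholds of [8] (see also [2, (14)–(15)]):
$$\beta_k^-:=\max_{k<m\le L}\bar\beta_{k,m},\qquad\beta_k^+:=\min_{0\le n<k}\bar\beta_{n,k},$$
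with $\beta_L^-:=0$ and $\beta_0^+:=+\infty$.

**Theorem 2.** *Let $k\in\mathbb I_L^0$ and $\beta>0$.*

*(i) If $\beta_k^-\le\beta\le\beta_k^+$, then $\widehat C_k\subseteq\widehat F_\beta$. Otherwise $\widehat C_k\cap\widehat F_\beta=\varnothing$, and no $u\in\widehat F_\beta$ has $\|u\|_0=k$.*

*(ii) $\widehat C_k=\widehat F_\beta$ if and only if $\beta_k^-<\beta<\beta_k^+$.*

**Proof.** Recall that $K_\beta\subseteq\mathbb I_L^0$. By (3.4), the weak inequalities say that $k\in K_\beta$, and the strict ones say that $K_\beta=\{k\}$. The nonempty sets $\widehat C_0,\dots,\widehat C_L$ are pairwise disjoint by Lemma 1. Both claims now follow from (2.3). $\square$

**Remark 2.** The sufficient conditions of [7] can be read off in the same way. Let $0\le k\le m\le L$, and suppose that $\beta<\beta_j$ for all $j<k$ and $\beta>\beta_j$ for all $j\ge m$. Then $K_\beta\subseteq\{k,\dots,m\}$ by (3.1).

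- If $m=k$, Lemma 2 gives $\widehat F_\beta=\widehat C_k$. This contains [7, Theorem 5].
- If $m>k$ and no $\widehat C_n$ with $k<n<m$ meets $\widehat F_\beta$, then $K_\beta\subseteq\{k,m\}$. By (3.4), $\widehat F_\beta$ equals $\widehat C_m$, $\widehat C_k\cup\widehat C_m$ or $\widehat C_k$ according as $\beta$ is less than, equal to or greater than $\bar\beta_{k,m}$. This contains [7, Theorem 7].

## 4 An exact example

For $t>0$, take
$$A=\begin{pmatrix}1&1&0\\ t&-t&1\end{pmatrix},\qquad d=\begin{pmatrix}1\\0\end{pmatrix}.$$
Projecting $d$ onto each column gives $\theta_1=t^2/(1+t^2)$, while $\theta_0=1$ and $\theta_2=0$. Thus $L=2$ and
$$\beta_0=\frac1{1+t^2},\qquad\beta_1=\frac{t^2}{1+t^2},\qquad\beta_2=0.$$

- For $t<1$, the problems are quasi-equivalent by Theorem 1.
- For $t>1$, Theorem 2 gives $\widehat F_\beta=\widehat C_2$ when $\beta<1/2$ and $\widehat F_\beta=\widehat C_0$ when $\beta>1/2$. Also $\widehat F_{1/2}=\widehat C_0\cup\widehat C_2$, so the regularized problem skips the level $k=1$.
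- For $t=1$, the description is the same as for $t>1$, except that $\widehat F_{1/2}=\widehat C_0\cup\widehat C_1\cup\widehat C_2$. All three set equalities in Theorem 1(b) hold, but $(\beta_1,\beta_0)$ is empty and (a) fails. Nonemptiness of the intervals is therefore a necessary part of the statement.

## 5 Conclusions

Problem $(\mathcal R_\beta)$ and the family $(\mathcal C_k)$ come from the two partial minimizations of one function. Their relationship is decided by the signs of the numbers $\beta-\beta_j$.

Lemma 2 and identity (3.1) hold, with the same proofs, for any nonnegative data term and any penalty with nonnegative integer values, provided the constrained minima are attained. This bears on two extensions suggested in [7]. For least squares with the penalty $\|Du\|_0$, where $D$ is linear, attainment is automatic because the feasible sets are finite unions of subspaces. For the rank of a matrix, attainment has to be checked for the data term at hand.
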